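# On the Color Diversity of Sampled Graphs: Sharp Bounds for Three Rounds of Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for Graph Neural Networks (GNNs) charge an architecture for the equivalence classes of the invariant that bounds its expressivity. How these classes behave on graphon samples was left open. We answer this question for every graphon and, more generally, for random induced subgraphs of an arbitrary graph, dense or sparse. Three rounds of the 1-dimensional Weisfeiler–Leman test (1-WL) determine an $n$-vertex sample up to $n^{5/3+o(1)}$ edge edits in expectation. The exponent $5/3$ is optimal for any number of rounds, and two rounds can leave $\Omega(n^2)$ edits undetermined. The bound follows from a structure theorem: with high probability, two vertices share a color after two rounds only if their neighborhoods differ essentially on a bounded number of classes of near-twins. In particular, a random half of any graph without near-twins is identified exactly. On sampled graphs, expressivity beyond three message-passing layers therefore changes the risk and the Rademacher complexity of an edit-Lipschitz class by at most $n^{-1/3+o(1)}$. For maximally expressive classes, the Rademacher complexity has a sharp threshold at the graphon entropy, the same at every level of the WL hierarchy.

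## 1 Introduction

Message-passing GNNs separate the same graphs as 1-WL [22, 24], and many architectures have been designed to separate more. A growing literature asks what this additional power costs. Morris et al. [21] tie the VC dimension to the number of distinguishable graphs. Carrasco et al. [5] bound the empirical Rademacher complexity through the distribution of the data over equivalence classes, and refine the bound with a pseudo-metric on graphs. They ask how color diversity and the population Rademacher complexity behave when graphs are drawn from a random graph model, in particular from a graphon.

An answer requires knowing how large the equivalence class of a typical sample is. In the worst case, classes are very wide: for every $k=o(\log n)$, there are $k$-WL-equivalent graphs at edit distance $(\frac12-o(1))\binom n2$ [23]. In the uniform random graph, classes are typically single isomorphism types, by the theorem of Babai, Erdős and Selkow [3]. Smoothed analysis extends that theorem to graphs whose edges are flipped at random [2, 14].

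These positive results use independent randomness on the edges, which a graphon sample need not have. In geometric graphs, interval graphs and subsamples of a fixed network, only the choice of vertices is random. The same random bits then decide both which vertices are present and which colors they receive. We show that this randomness suffices and determine how much it achieves. Our *contributions* are:

**(i) The structure of color classes.** In a random half of any graph, near-twins are the only obstruction to separating vertices in two rounds (Theorem 1). Without near-twins, the sample is identified exactly (Corollary 2).

**(ii) A sharp geometric bound.** Three rounds determine every sampled graph up to $n^{5/3+o(1)}$ edits in expectation. Both the exponent and the number of rounds are optimal (Theorem 3).

**(iii) Generalization across the hierarchy.** On sampled graphs, the trade-off between expressivity and generalization asymptotically disappears above three rounds of 1-WL. This holds for edit-Lipschitz classes (Corollary 4) and, on the logarithmic scale of the sample size, for maximally expressive ones (Theorem 5).

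Further related work is discussed in Appendix A.

## 2 Notation and preliminaries

**Graphs.** Graphs are finite and simple, and $\mathcal N(v)$ is the neighborhood of $v$. We write
$$D(u,v)=\mathcal N(u)\triangle\mathcal N(v),\qquad \operatorname{ham}(u,v)=|D(u,v)|.$$
An *$r$-twin set* is a set of vertices of $\operatorname{ham}$-diameter at most $r$. For graphs of equal order, $\operatorname{edit}(G,G')$ is the least number of edge insertions and deletions that make them isomorphic.

**1-Weisfeiler–Leman.** Starting from a constant coloring, each round recolors a vertex by its color together with the multiset of its neighbors' colors. The two-round color of a vertex is thus the multiset of its neighbors' degrees. Let $T_r(G)$ be the multiset of colors after $r$ rounds, and let $T_\infty=(T_r)_{r\ge1}$. On graphs of a fixed order, $r$-layer message-passing networks with a readout realize exactly the functions of $T_r$ [22, 24]. The *ambiguity* of $G$ is
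$$\operatorname{amb}_r(G)=\max\{\operatorname{edit}(G,G'):T_r(G')=T_r(G)\}.$$

**Sampled graphs.** A random graph of order $n$ is *sampled* if, up to isomorphism, it is distributed as $H[S]$. Here the *host* $H$ is any graph, possibly random, with at least $2n$ vertices, and $S$ is a uniformly random set of $n$ of them.

A graphon is a symmetric measurable map $W:[0,1]^2\to[0,1]$. The graph $\mathbb G(n,W)$ draws uniform points $x_1,\dots,x_n$ and joins each pair $i,j$ independently with probability $W(x_i,x_j)$. It is sampled, with host $\mathbb G(2n,W)$. So are mixtures of graphon models, and models in which $W$ depends on $n$.

**Generalization.** For a distribution on labeled graphs and a loss $\ell$, the risk is $L(f)=\mathbb E\,\ell(f(G),y)$. For independent $G_1,\dots,G_m$ and uniform signs $\sigma_i$, the population Rademacher complexity is
$$\mathcal R_m(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\sigma_if(G_i).$$

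## 3 Expressivity bounds: From color classes to edit distance

### 3.1 Color classes through the lens of near-twins

Sampling does not always separate vertices with very different neighborhoods. If the host consists of two equal cliques, their samples have equal size with probability of order $n^{-1/2}$, and then all vertices have one color. Our first result shows that every failure with polynomial probability is of this kind.

**Theorem 1 (Structure of color classes).** *For every $\delta>0$ there is $k$ such that the following holds for all large $n$. Let $H$ be any graph on $N=2n$ vertices, and let $S$ be a uniformly random $n$-subset. With probability at least $1-n^{-6}$, for all $u,v\in S$ with the same two-round color in $H[S]$, the set $D(u,v)$ is covered by $k$ sets that are $N^\delta$-twin sets and at most $N^\delta$ further vertices. Both $D(u,v)$ and the twin sets refer to $H$.*

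The proof can be found in Appendix C.1. The theorem makes no assumption on density, regularity or pseudorandomness.

**Corollary 2 (Exact identification).** *Fix $\delta>0$. Let $H$ have $N\ge2n$ vertices, with $\operatorname{ham}(u,v)\ge n^{\delta-1}N$ for all $u\ne v$. With probability $1-O(n^{-6})$, all vertices of $H[S]$ have distinct two-round colors, and $T_3$ determines $H[S]$ up to isomorphism.*

This covers random halves of Paley graphs, incidence graphs of projective planes and Latin square graphs. Before sampling, the last family requires WL dimension $\Omega(\log N)$ [25].

**Proof idea.** Let $\xi$ be the indicator of $S$, let $A$ be the adjacency matrix of $H$, and put $d=A\xi$ and $a=A_u-A_v$. Equal colors force
$$F(\xi)=\sum_w\xi_wa_w\varphi(d_w)=0\qquad\text{for every }\varphi.$$
A vertex affects $F$ directly through its own term, and indirectly through the degrees of its neighbors. The indirect effect can be far larger and might cancel the direct one.

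We pair the gradient of $F$ with the vectors $a\varphi'(d)$. Because $A$ is symmetric, the indirect effect contributes a symmetric matrix, up to a correction that is small for suitable $\varphi$. The direct effect contributes a nondegenerate antisymmetric part, so no cancellation is possible. Discrete integration by parts turns this into a probability bound strong enough for a union bound over all pairs.

### 3.2 The width of an equivalence class

For general hosts, near-twins leave some ambiguity. We determine its exponent.

**Theorem 3 (Sharp ambiguity bound).**

1. *For every $\delta>0$ there is $C_\delta$ such that every sampled graph of order $n$ satisfies*
$$\mathbb E\operatorname{amb}_3(G)\le C_\delta\,n^{5/3+\delta}.$$
2. *There is $c>0$ such that, for every large $n$, some graphon has $\mathbb E\operatorname{amb}_\infty(\mathbb G(n,W))\ge c\,n^{5/3}$.*
3. *For $W\equiv\frac12$, we have $\operatorname{amb}_2(\mathbb G(n,W))\ge n^2/10$ with probability $1-o(1)$.*

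The proof is in Appendix C.2. The maximum in $\operatorname{amb}_3$ ranges over all graphs $G'$, whether or not they could have been sampled.

## 4 Generalization across the hierarchy

We first consider the geometric setting of [5]. Fix a representative $\operatorname{rep}(G)$ of each $T_3$-class, and put $f^\flat=f\circ\operatorname{rep}$. On graphs of order $n$, the function $f^\flat$ is realized by a three-layer message-passing network. It does not depend on the data distribution.

**Corollary 4 (Lipschitz classes).** *Let $\mathcal F$ be any class of functions that are $\lambda$-Lipschitz for $\operatorname{edit}/n^2$, and let $\mathcal F^\flat=\{f^\flat:f\in\mathcal F\}$. Suppose that the graphs are sampled, the labels are arbitrary and the loss is $\gamma$-Lipschitz. Then, for all $m$ and $\delta>0$,*
$$\sup_{f\in\mathcal F}|L(f)-L(f^\flat)|\le C_\delta\gamma\lambda n^{-1/3+\delta},\qquad|\mathcal R_m(\mathcal F)-\mathcal R_m(\mathcal F^\flat)|\le C_\delta\lambda n^{-1/3+\delta}.$$

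Without smoothness, the complexity is governed by color diversity. For an invariant $T$, let $\mathcal F_T$ be the maximally expressive class of all $[-1,1]$-valued functions of $T$. Let $\operatorname{Ent}(W)=\iint h_2(W)$, where $h_2$ is the binary entropy in bits.

**Theorem 5 (Entropy threshold).** *Fix a graphon $W$ and $\alpha>0$. Let $T$ be any graph invariant that determines $T_3$. Under $\mathbb G(n,W)$, as $n\to\infty$,*
$$\mathcal R_m(\mathcal F_T)\to\begin{cases}1&\text{if }\log_2m\le(\operatorname{Ent}(W)-\alpha)\binom n2,\\[2pt]0&\text{if }\log_2m\ge(\operatorname{Ent}(W)+\alpha)\binom n2.\end{cases}$$

Both proofs are in Appendix C.3. Three rounds of 1-WL, every $k$-WL and a complete invariant all have the same threshold.

## 5 Conclusion

Vertex sampling makes three rounds of message passing almost complete on every host, with optimal error exponent $5/3$. Equivalence classes alone therefore give little reason to expect expressive architectures to generalize differently on such data. An explanation of observed differences has to involve other quantities, such as network size, norms or optimization.

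**Limitations & future work.** The results are asymptotic and the constants are very large. The networks that realize $f^\flat$ read sampling fluctuations, and we do not bound their size or Lipschitz constants. It remains open whether $N^\delta$ in Theorem 1 can be replaced by a power of $\log N$, and whether the factor $n^\delta$ in Theorem 3 can be removed.

---

# Appendix

## A Additional related works

Dahan et al. [8] show that $O(\varepsilon^{-1}\log n)$-WL distinguishes graphs at edit distance $\varepsilon n^2$. Our Lemma 12 is an averaged form of their passage from homogeneous colorings to edit distance. Refinement has also been analyzed on random regular and random circulant graphs [16, 20]. The limit theory of message passing [4, 15, 19] describes networks with fixed Lipschitz constants, which do not detect the fluctuations used here.

Several of our tools are borrowed. Sorting vertices into degree windows appears in [7]. Lemma 7 follows Chatterjee's approach to concentration [6], and Lemma 8(c) uses the standard solution of the Gaussian Stein equation [12]. Lemma 9 uses Halász's Fourier method [10]. Lemma 10 is modeled on density bounds in Malliavin calculus [11]. The decomposition in Step 2 of Appendix C.1 is in the spirit of [13]. The entropy of graphon samples is classical [1, 17].

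## B Anti-concentration of degree statistics

This appendix proves the analytic estimate behind Theorem 1. Its notation is local. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-C})$ for every $C$. For an interval $I$, let $2I$ be the concentric interval of twice the length.

**Proposition 6.** *There are absolute constants $c_1>0$ and $J_0$ such that the following holds for fixed $\tau>0$, fixed $J\ge J_0$ and large $N$.*

*Let $|U|\le N$. Let $R\in\{0,\pm1\}^{U\times U}$ be symmetric, with zero diagonal and at most $\Delta\le|U|$ nonzero entries per row. Let $a\in\{\pm1\}^U$, $o\in\mathbb R^U$ and $N^\tau\le L\le\Delta^{c_1}$. Let $I_1,\dots,I_J$ be intervals of length at least $\sqrt\Delta/L^4$ whose doubles $2I_k$ are disjoint.*

*For uniform $\xi\in\{0,1\}^U$, put $d=o+R\xi$ and $\mu(I)=|\{w:d_w\in I\}|/|U|$. The probability that both of the following hold is at most $N^3L^{-10J}$:*

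1. *$\mu(I_k)\ge L^{-5}$ and $\mu(2I_k)\le2^{11}\mu(I_k)$ for all $k$;*
2. *$|\sum_w\xi_wa_w\varphi(d_w)|\le\Delta^{1/1000}$ for all $\varphi:\mathbb R\to[-1,1]$ supported in $\bigcup_k2I_k$.*

### B.1 Setup

Let $Q$ be a large absolute constant, chosen in B.5. Fix $K=2^jL^{10}$ with $j$ an integer in $[0,Q\log_2L)$, and fix $\lceil J/2\rceil$ of the windows $I_k$. Put
$$\theta=K/\sqrt\Delta,\qquad t=\lfloor\Delta^{1/1000}\rfloor,\qquad\Gamma=t^6,\qquad\kappa=L^{-5},\qquad\varepsilon=2\xi-1.$$

We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le CK^{C'}Y$, where $C'$ is absolute and $C$ depends only on $J$ and $\tau$. In particular, $\log N\lesssim1$ and $1/\kappa\lesssim1$. We choose $c_1\le10^{-9}$ last, so small that every hidden factor below is at most $t^{1/10}$.

The Euclidean norm is $|\cdot|$, and $\operatorname{avg}$ is the average over $U$. For vectors and matrices with rows indexed by $U$, let $\|X\|^2=\operatorname{avg}_x|X_x|^2$ and $\langle X,Y\rangle=X^\top Y/|U|$. Juxtaposition with $\xi$, $\varepsilon$ or $a$ means multiplication row by row.

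Fix a smooth bump with values in $[0,1]$, and rescale it to a function $b_k$ that equals $1$ on $I_k$ and is supported in $2I_k$. Let $\varphi$ be the vector with components $b_k(s)\cos\theta s$ and $b_k(s)\sin\theta s$, over the fixed windows. Since $\theta|I_k|\ge\sqrt K$, we have $|\varphi^{(j)}|\le C_j\theta^j$ with absolute $C_j$.

For $\xi\in[0,1]^U$, define
$$F=\sum_w\xi_wa_w\varphi(d_w),\qquad P_x=a_x\varphi(d_x),\qquad V_x=a_x\varphi'(d_x)/\theta,\qquad G_x=\partial_xF,$$
where $\partial_x=\partial/\partial\xi_x$. Then
$$G=P+\theta R(\xi V),\qquad V=2\xi V-\varepsilon V,\tag{1}$$
$$\partial_xG_y=\theta R_{xy}(V_x+V_y)+\sum_wR_{xw}R_{yw}\xi_wa_w\varphi''(d_w).$$
Hence, for $j\in\{2,3\}$ and $z\in\mathbb R^U$,
$$G_x\lesssim\sqrt\Delta,\quad\partial_xG_y\lesssim1,\quad\partial_x^jG_y\lesssim\Delta^{-1/2},\quad\operatorname{avg}_xz_x\partial_xG_y\lesssim\frac{\|z\|}{\sqrt\Delta}+\frac{\|Rz\|}\Delta.\tag{2}$$
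Note that $\partial_xG_y=\partial_yG_x$, and that $V_x$ does not depend on $\xi_x$.

Write $R=W+B=W'+B'$, where $W$ and $W'$ are the spectral parts of $R$ with eigenvalues of modulus above $\Delta^{11/16}$ and $\Delta^{7/8}$, respectively. All rows of these matrices have norm at most $\sqrt\Delta$. Moreover, $B'_w\perp W'_w$ and $|B_w|\le|B'_w|$.

Since $(W'^2)^{1/2}\preceq R^2/\Delta^{7/8}$, we can write $W'_{wx}=p_w\cdot q_x$ with $|p_w|^2,|q_x|^2\le\Delta^{1/8}$. The same argument applies to $W$. With $\circ$ denoting the entrywise product, this gives
$$|W_{wx}|\le\Delta^{5/16},\qquad|W'_{wx}|\le\Delta^{1/8},\qquad\|B\circ W'\|_{\rm op}\le\Delta^{1/8}\|B\|_{\rm op}\le\Delta^{13/16}.\tag{3}$$

Finally, put
$$E=B\circ R,\qquad\Xi=\tfrac12\langle\xi a\varphi''(d),EV\rangle,\qquad y_w=\theta^2|B'_w|^2,$$
$$\nu_k=\operatorname{avg}_w\,y_w\,\mathbf 1[y_w\le300\log L]\,\mathbf 1[d_w\in2I_k].$$
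Each row of $E$ has absolute sum at most $\Delta$ and norm at most $\sqrt\Delta$.

### B.2 Integration by parts

On the discrete cube, let $\nabla_xf=\frac12(f|_{\xi_x=1}-f|_{\xi_x=0})$, so that $\mathbb E[\varepsilon_xf]=\mathbb E[\nabla_xf]$.

**Lemma 7.** *Let $X$ and $(u_x)_{x\in U}$ be real functions on the cube, bounded by $N^{O(1)}$, and let $\zeta\ge N^{-O(1)}$. Suppose that w.o.p.*
$$X-\sum_x(\varepsilon_xu_x-\nabla_xu_x)\lesssim\zeta,\qquad\max_x|\nabla_xX|\lesssim\zeta,\qquad\sum_x(|u_x|+|\nabla_xu_x|)|\nabla_xX|\lesssim\zeta^2.$$
*Then $X\lesssim\zeta$ w.o.p.*

*Proof.* Absorb the hidden factors into $\zeta$, and let $h=X^{2q-1}$. We have
$$|\nabla_x(u_xh)-h\nabla_xu_x|\le(|u_x|+2|\nabla_xu_x|)\,|\nabla_xh|.$$
Where the hypotheses hold, $|\nabla_xh|\le2q|\nabla_xX|(|X|+2\zeta)^{2q-2}$. Summing $\mathbb E[\varepsilon_xu_xh]=\mathbb E[\nabla_x(u_xh)]$ over $x$ gives, for large $N$,
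$$\mathbb EX^{2q}\le\zeta\,\mathbb E|X|^{2q-1}+4q\zeta^2\,\mathbb E(|X|+2\zeta)^{2q-2}+\zeta^{2q}.$$
By Hölder's inequality, $\mathbb EX^{2q}\le C_q\zeta^{2q}$. Apply Markov's inequality at level $K\zeta$ with $q$ large. ∎

**Lemma 8.** *Each of the following holds w.o.p.*

*(a) For fixed $z\in\mathbb R^U$ and fixed $\psi$ with $\psi^{(j)}=O(\theta^j)$ for $j\le2$,*
$$\sum_xz_x\varepsilon_x\psi(d_x)\lesssim\Delta^{1/8}|z|.$$
*In particular,*
$$\|R(\varepsilon V)\|/\Delta\lesssim\Delta^{-3/8},\qquad\operatorname{avg}_x\varepsilon_xV_x\lesssim\Delta^{-3/8}.\tag{4}$$

*(b) $\langle\theta B(\xi V),\varepsilon V\rangle=\Xi+\tilde O(\Delta^{-1/16})$.*

*(c) Every row and column of $\Xi$ belonging to window $k$ has absolute sum at most $C_0\nu_k+o(\kappa)$, where $C_0$ is absolute.*

*Proof.* Let $\bar R_{xy}=\mathbf 1[x=y]+\theta|R_{xy}|$. Its row sums and operator norm are $\lesssim\sqrt\Delta$, and its rows have norm $\lesssim1$.

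(a) Normalize $|z|=1$. Take $u_x=z_x\psi(d_x)$ and $X=\sum_x\varepsilon_xu_x$, so that $\nabla_xu_x=0$. We have $\nabla_yX\lesssim\sum_x\bar R_{xy}|z_x|$. Thus $\max_y|\nabla_yX|\lesssim1$ and $|\nabla X|\lesssim\sqrt\Delta$. Lemma 7 gives $X\lesssim\Delta^{1/4}$, using only the bounds on $\psi$ and $\psi'$.

To improve this, expand
$$\nabla_yX=u_y+\tfrac12\sum_xz_xR_{xy}\varepsilon_x\psi'(d_x)+O\Big(\theta^2\sum_x|R_{xy}z_x|\Big).$$
By the bound just proved, the middle term is w.o.p. $\lesssim\theta\Delta^{1/4}|z\circ R_y|$. Since $\sum_y|z\circ R_y|^2\le\Delta$, we get $|\nabla X|\lesssim\Delta^{1/4}$. Lemma 7 now gives $X\lesssim\Delta^{1/8}$. For (4), take $z=aR_w$ and $z=a$.

(b) Fix an entry $(i,j)$. Let $f=\xi a\varphi_i'(d)$, and let $v$ be column $j$ of $V$. Take $u_x=v_x(Bf)_x$ and $X=\sum_x\varepsilon_xu_x-|U|\,\Xi_{ij}$. By Taylor's theorem and (3),
$$\nabla_xu_x=\tfrac12v_x\big(E(\xi a\varphi_i''(d))\big)_x+O(\theta^3\Delta+\theta|B_{xx}|).$$
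The error is $\tilde O(\Delta^{-3/16})$, and $\nabla_xu_x\lesssim1$.

The norms $|u|$, $|Bf|$ and $\theta|B(\varepsilon v)|$ are $\lesssim\Delta^{3/16}|U|^{1/2}$. Applying $\nabla_y$ to entry $x$ of any of $v$, $\varepsilon v$, $f/\theta$ or $\xi a\varphi_i''(d)/\theta^2$ gives $O(\bar R_{xy})$. The product rule therefore yields
$$\nabla_yX\lesssim\sum_x\bar R_{xy}\big(|(Bf)_x|+\theta|(B(\varepsilon v))_x|\big)+\sqrt\Delta.$$
The last term covers the variation of $|U|\,\Xi_{ij}$ and the term in which both factors vary. Hence
$$\max_y|\nabla_yX|\lesssim\Delta^{3/16}|U|^{1/2},\qquad|\nabla X|\lesssim\Delta^{11/16}|U|^{1/2}.$$
Since $\Delta\le|U|$, Lemma 7 applies with $\zeta=|U|\Delta^{-1/16}$.

(c) The windows are disjoint, so at most two components of $\varphi$ are nonzero near any point. It therefore suffices to show
$$\theta^2\operatorname{avg}_x\big|\big(E(\pi a\psi(d))\big)_x\big|\le C\nu_k+o(\kappa)\tag{5}$$
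with absolute $C$. Here $\pi\in\{\mathbf 1,\xi\}$, and $\psi$ is a component of $\varphi'/\theta$ or $\varphi''/\theta^2$ belonging to window $k$.

*Averaging out the noise.* Put $Z=B'\varepsilon/2$, $d^0=d-Z$ and $\sigma_w=|B'_w|/2$. Then $d^0$ is a constant plus $W'\varepsilon/2$. With $\mathfrak g$ a standard Gaussian, define
$$\bar\psi_w(s)=\mathbb E\psi(s+\sigma_w\mathfrak g),\qquad g_w(z,s)=\int_0^1\mathbb E\psi'\big(s+rz+\sqrt{1-r^2}\,\sigma_w\mathfrak g\big)\,dr.$$
Differentiating $\mathbb E\psi(s+rz+\sqrt{1-r^2}\sigma_w\mathfrak g)$ in $r$ gives
$$\psi(s+z)-\bar\psi_w(s)=zg_w-\sigma_w^2\partial_zg_w.$$
Derivatives of $g_w$ of order $j\le2$ are $O(\theta^{j+1})$. Below, $g_w$ is evaluated at $(Z_w,d^0_w)$.

Fix weights $\alpha$ with $\sum_w|\alpha_w|\le1$ and $|\alpha|\le\Delta^{-1/2}$. Take
$$X=\sum_w\alpha_w\pi_w\big(\psi(d_w)-\bar\psi_w(d^0_w)\big),\qquad u_x=\tfrac12\sum_wB'_{xw}\alpha_w\pi_wg_w.$$
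Taylor's theorem, (3) and $B'_w\perp W'_w$ give
$$\sum_x\nabla_xu_x=\sum_w\alpha_w\pi_w\sigma_w^2\partial_zg_w+\tilde O(\Delta^{-3/8}),\qquad\sum_x|\nabla_xu_x|\lesssim1.$$
Moreover, $|u|\lesssim\Delta^{7/8}\theta|\alpha|\lesssim\Delta^{-1/8}$, and
$$\nabla_xX\lesssim|\alpha_x|+\theta\sum_w|\alpha_w|(|R_{wx}|+|W'_{wx}|).$$
Thus $\max_x|\nabla_xX|\lesssim\Delta^{-3/8}$ and $|\nabla X|\lesssim1$. By Lemma 7, $X\lesssim\Delta^{-1/16}$.

*Conclusion.* Apply this for every $x$ with $\alpha_w=\Delta^{-1}E_{xw}a_w\mathbf 1[y_w>300\log L]$. At a cost of $o(\kappa)$, we may replace $\psi(d_w)$ in (5) by $\psi^*_w$, which equals $\bar\psi_w(d^0_w)$ if $y_w>300\log L$ and $\psi(d_w)$ otherwise.

Now split $E=B\circ W'+B\circ B'$. The first part contributes $o(\kappa)$ by (3). Column $w$ of the second has absolute sum at most $|B'_w|^2$, so it contributes at most $\operatorname{avg}_wy_w|\psi^*_w|$.

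The terms with $y_w\le300\log L$ give at most $C\nu_k$. For the others, the Fourier transform of $\psi$ has $L^1$ norm $O(1)$, of which only $O((\theta|I_k|)^{-8})=O(K^{-4})$ lies in $[-\theta/2,\theta/2]$. Hence $|\bar\psi_w|=O(e^{-y_w/32}+K^{-4})$. As $y_w\le K^2$, these terms give $O(L^{-6})=o(\kappa)$. ∎

### B.3 Large gradients

**Lemma 9.** *Fix $r\le J$. Except with probability $O(t^{-r/2})$, the inequality $|F|\le t^2$ implies that there is a subspace $\Phi$ of codimension at most $1000r$ with $\|Gc\|\le\Gamma|c|$ for all $c\in\Phi$.*

*Proof.* For $2\le i\le1000$, put $m=t^i$. Call $\xi$ *$i$-rich* if, for every subspace $\mathcal W$ of dimension less than $r$, at least a fraction $t^2/m$ of the indices $x$ have $\operatorname{dist}(G_x,\mathcal W)>t^4\sqrt m$.

Suppose $\xi$ is not $i$-rich for any $i$, and let $\mathcal W$ be the sum of the witnessing subspaces. Since $|G_x|^2\le t^{1009}$,
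$$\operatorname{avg}_x\operatorname{dist}(G_x,\mathcal W)^2\le t^{10}+\sum_{i=2}^{1000}t^{2-i}t^{9+i}\le\Gamma^2.$$
So $\Phi=\mathcal W^\perp$ works. It remains to bound, for fixed $i$, the probability that $\xi$ is $i$-rich and $|F|\le t^2$.

Choose an independent uniform *pool* of $m$ indices. Let $\bar G_x$ be the expectation of $G_x$ given the pool and the bits outside it. By (2) and McDiarmid's inequality, w.o.p. $|G_x-\bar G_x|\le t\sqrt m$ for all $x$.

If $\xi$ is $i$-rich, Chernoff's bound and a net of $\Delta^{O_J(1)}$ subspaces give the following property w.o.p.: for every $\mathcal W$ of dimension less than $r$, at least $t^2/2$ pool elements have $\operatorname{dist}(\bar G_x,\mathcal W)\ge t^4\sqrt m/2$. This property does not depend on the bits in the pool.

When it holds, select $t$ disjoint $r$-tuples from the pool. Within a tuple, always take the unused $\bar G_x$ farthest from the span of its predecessors. Gram–Schmidt writes the tuple as an isometry, times a diagonal matrix with entries at least $t^4\sqrt m/2$, times a unit triangular matrix with entries in $[-1,1]$. Its least singular value is therefore at least $s=t^3\sqrt m$.

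Condition on all unselected bits, and let $F_0$ be the value of $F$ with the selected bits set to zero. By (2), the event under consideration implies
$$\Big|F_0+\sum_{x\text{ selected}}\xi_x\bar G_x\Big|\le s.$$
Let $\zeta$ be a centered Gaussian vector with covariance $s^{-2}I$. Since $\mathbf 1[|z|\le s]\le\sqrt e\,\mathbb Ee^{\mathrm i\zeta\cdot z}$, Hölder's inequality bounds the probability of this event by
$$\sqrt e\;\mathbb E\prod_{x\text{ selected}}|\cos(\zeta\cdot\bar G_x/2)|\le\sqrt e\,\max_{\text{tuple}}\;\mathbb E\prod_{x\in\text{tuple}}|\cos(\zeta\cdot\bar G_x/2)|^t.$$
Within a tuple, $(\zeta\cdot\bar G_x)_x$ has covariance $\succeq I$. It is thus a standard Gaussian vector plus an independent shift, and the last expectation is $O(t^{-r/2})$. ∎

### B.4 Small gradients

Define
$$Y=I+\Gamma^{-2}\langle G,G\rangle,\qquad M=\langle G,V\rangle,\qquad\Lambda=\kappa^2Y+MY^{-1}M^\top,$$
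$$\mathfrak d=\operatorname{tr}(\Lambda^{-1}MY^{-1}M^\top)=\sum_i\frac{s_i^2}{\kappa^2+s_i^2},$$
where the $s_i$ are the singular values of $Y^{-1/2}MY^{-1/2}$. The quantity $\mathfrak d$ counts the directions in which $F$ can be moved while its gradient stays almost fixed.

**Lemma 10.** *For fixed $0<p\le J$, we have $\Pr(|F|\le t^2,\ \mathfrak d\ge p+2)=O(N^2t^{-4p})$.*

*Proof.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ below $p+1$ and to $0$ above $p+2$. Put
$$\rho^2=t^{26}+F^\top\Lambda^{-1}F,\qquad\omega=\rho^{-p}N^{-p\chi(\mathfrak d)},\qquad h_x=\omega\,V_x^\top Y^{-1}M^\top\Lambda^{-1}F.$$
Viewing $h_x$ as a function of $\xi_x$, let $r_x=h_x(1)-h_x(0)-\frac12(h_x'(0)+h_x'(1))$. Then
$$\mathbb E\operatorname{avg}_x\partial_xh_x=2\,\mathbb E\operatorname{avg}_x\varepsilon_xh_x-\mathbb E\operatorname{avg}_xr_x.\tag{6}$$
Call a vertex of the cube *regular* if (4) holds there. All terms of (6) are polynomially bounded, so irregular vertices and the edges meeting them contribute $O(N^{-C})$ for every $C$. Put $\beta=\Delta^{-3/8}\le\Gamma^{-3}$.

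*Normalization.* Fix a regular vertex and mark values at it by a star. Set
$$\hat F=\Lambda_*^{-1/2}F/\rho_*,\qquad\hat Y=Y_*^{-1/2}YY_*^{-1/2},\qquad\hat M=\Lambda_*^{-1/2}MY_*^{-1/2}.$$
With the constant matrix $\Theta=\kappa\Lambda_*^{-1/2}Y_*^{1/2}$, put $\hat\Lambda=\Theta\hat Y\Theta^\top+\hat M\hat Y^{-1}\hat M^\top$. At the base point, $\hat Y=\hat\Lambda=I$, the matrices $\Theta$ and $\hat M$ are contractions, and $|\hat F|\le1$. Everywhere,
$$\frac{\rho^2}{\rho_*^2}=\frac{t^{26}}{\rho_*^2}+\hat F^\top\hat\Lambda^{-1}\hat F,\qquad\mathfrak d=\operatorname{tr}(\hat\Lambda^{-1}\hat M\hat Y^{-1}\hat M^\top),$$
$$h_x=\omega_*\rho_*\,(Y_*^{-1/2}V_x)\cdot\Psi,\qquad\Psi=\frac{\omega}{\omega_*}\hat Y^{-1}\hat M^\top\hat\Lambda^{-1}\hat F.$$
Thus $\Psi$ is a smooth function of $(\hat F,\hat Y,\hat M)$. Its derivatives of order at most three are $\lesssim1$ as long as $\hat F$ moves by at most $1/5$ and $\hat Y,\hat M$ move by $o(1/\log N)$.

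*Variation along an edge.* Let $c$ be a column of $Y_*^{-1/2}$ or $\Lambda_*^{-1/2}$. By (1), (2) and (4), on every cube edge leaving the base point,
$$|c|\lesssim1,\qquad\|Gc\|\lesssim\Gamma,\qquad\|RVc\|/\Delta\lesssim\beta.\tag{7}$$
Let $w_x=|\Lambda_*^{-1/2}G_x|/\rho_*$, evaluated at the base point. Then $\operatorname{avg}_xw_x^2\lesssim\Gamma^2/\rho_*^2$.

On the edge in direction $x$, (2), (7) and $\partial_x^jV_y=O(\theta^j)$ give, for $1\le j\le3$,
$$\partial_x^j\hat Y\lesssim\Gamma^{-j},\qquad\partial_x^j\hat M\lesssim\beta.$$
For $\hat F$ we have $|\partial_x\hat F|\le w_x+\tilde O(1/\rho_*)$, $\partial_x^2\hat F\lesssim1/\rho_*\le\Gamma^{-2}$ and $\partial_x^3\hat F\lesssim\Gamma^{-3}$.

*The remainder.* Consider an edge with regular endpoints. If $w_x\le1/10$ at one endpoint, the trapezoid rule and the chain rule based there give
$$r_x\lesssim\omega\rho\,(w_x+\Gamma^{-1})^3\lesssim\omega\rho\,(w_x^2+\Gamma^{-3}).$$
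Otherwise, $|h_x|+|\partial_xh_x|\lesssim\omega\rho(1+w_x)\lesssim\omega\rho w_x^2$ at each endpoint. Up to the negligible error, it follows that
$$\mathbb E\operatorname{avg}_x|r_x|\lesssim\mathbb E\big[\omega\,(\Gamma^2/\rho+\rho/\Gamma^3)\big].$$
By (4), we also have $\operatorname{avg}_x\varepsilon_xh_x\lesssim\omega\rho\beta$ at regular vertices.

*The main term.* At the base point, let $\partial_{(i)}=\operatorname{avg}_x(VY_*^{-1/2}e_i)_x\,\partial_x$. Then $\partial_{(i)}\hat F=\hat Me_i/\rho_*$. By (2) and (7), $\partial_{(i)}\hat Y$ and $\partial_{(i)}\hat M$ are $\lesssim\beta$. Therefore
$$\operatorname{avg}_x\partial_xh_x=\omega\rho\sum_i\partial_{(i)}\Psi_i=\omega\big(\mathfrak d-p|\hat M^\top\hat F|^2+\tilde O(\rho\beta)\big).$$

Since $|\hat M^\top\hat F|\le1$, substitution into (6) yields, for every $C$,
$$\mathbb E\Big[\omega\Big(\mathfrak d-p-t^{1/10}\big(\Gamma^2/\rho+\rho/\Gamma^3\big)\Big)\Big]\le O(N^{-C}).$$
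Where $\rho\le t^{17}$ and $\mathfrak d\ge p+1$, the integrand is at least $\omega/2$. Elsewhere $\omega\le t^{-17p}$, and since $\rho\lesssim N$, the integrand is at least $-N^2t^{-17p}$. The event in the lemma lies in the first region and has $\omega\ge(2t^{13})^{-p}$. The claim follows. ∎

### B.5 Proof of Proposition 6

*Choice of frequency.* Doubling $K$ multiplies each $y_w$ by four. The sum of $\nu_k$ over all admissible $K$ is therefore at most $400\,\mu(2I_k)\log L$.

Assume condition 1. If $Q$ is a large enough absolute constant, averaging shows that some admissible $K$ has $\nu_k\le\mu(I_k)/(8C_0)$ for at least half of the windows. We fix this $K$ and $\lceil J/2\rceil$ such windows, at the cost of a factor $O(\log N)$ in a union bound.

Condition 2 gives $|F|\le t^2$. Put $r=\lfloor J/4000\rfloor$, and assume the conclusions of Lemmas 8 and 9. We show that $\mathfrak d\ge J/1028$.

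*The antisymmetric part.* By (1),
$$M=\langle P,V\rangle+2\theta\langle R(\xi V),\xi V\rangle-\langle G-P,\varepsilon V\rangle.$$
The middle term is symmetric. Let $\Pi$ project onto the range of $W$, so that $(I-\Pi)(G-P)=\theta B(\xi V)$. By (4),
$$\|\Pi(\varepsilon V)\|\le\Delta^{-11/16}\|R(\varepsilon V)\|\lesssim\Delta^{-1/16}.$$
On $\Phi$ we have $\|(G-P)c\|\lesssim\Gamma|c|$. Lemma 8(b) therefore gives, as bilinear forms on $\Phi$,
$$M-M^\top=\Omega-(\Xi-\Xi^\top)+o(\kappa),\qquad\Omega=\langle P,V\rangle-\langle V,P\rangle.$$

The matrix $\Omega$ is block diagonal. Window $k$ contributes the block $\begin{pmatrix}0&\mu_k\\-\mu_k&0\end{pmatrix}$, where $\mu_k=\operatorname{avg}_wb_k(d_w)^2\ge\mu(I_k)\ge\kappa$. By Lemma 8(c), the corresponding rows of $\Xi-\Xi^\top$ have absolute sum at most $\mu_k/2$.

Considering the largest coordinate of an eigenvector shows that all eigenvalues of $\Omega-(\Xi-\Xi^\top)$ have modulus at least $\kappa/2$. This matrix is antisymmetric, so the same bound holds for its singular values.

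*Counting directions.* As $\Phi$ has codimension at most $J/4$, the compression of $M-M^\top$ to $\Phi$ has at least $J/2$ singular values $\ge\kappa/4$. By Weyl's inequality, the compression of $M$ has at least $J/4$ singular values $\ge\kappa/8$. Since $c^\top Yc\le2|c|^2$ on $\Phi$, at least $J/4$ of the $s_i$ are $\ge\kappa/16$. Hence $\mathfrak d\ge J/1028$.

For large $J_0$, Lemma 10 applies with $p=J/1100$. The total probability is
$$O(\log N)\,(t^{-r/2}+N^2t^{-4p})\le N^3\Delta^{-10^{-8}J}\le N^3L^{-10J}.\qquad∎$$

## C Proofs

Throughout, $A$ is the adjacency matrix of a host on $[N]$, and $d=A\xi$ is defined at all host vertices.

### C.1 Structure of color classes

We first take $\xi$ uniform in $\{0,1\}^N$. Define the pseudo-metric
$$\varrho(w,w')=\sqrt{\operatorname{ham}(w,w')}+|\deg_Hw-\deg_Hw'|.$$
By Hoeffding's inequality, w.o.p. all pairs satisfy
$$\big|d_w-d_{w'}-\tfrac12(\deg_Hw-\deg_Hw')\big|\le\sqrt{\operatorname{ham}(w,w')}\,\log N.\tag{8}$$
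In particular, $|d_w-d_{w'}|\le\varrho(w,w')\log N$.

**Lemma 11.** *For all $q$ and $\sigma>0$ there is $g=g(q,\sigma)\ge q$ with the following property for large $N$. If $g$ vertices have pairwise $\varrho$-distances above $r\ge N^\sigma$, then their values $d_w$ can be covered by $q$ intervals of length $rN^{-\sigma}$ with probability at most $N^{-20}$.*

*Proof.* Take $g=q2^{s+1}$. It suffices to bound the probability that $2^{s+1}$ given vertices fall into one interval. By (8), we may assume that their pairwise $\operatorname{ham}$-distances are at least $h=(r/(8\log N))^2$.

Classify the host vertices by their adjacency pattern to the given vertices. Call a pattern frequent if it occurs at least $h/2^{2^{s+1}}$ times. Frequent patterns separate all pairs of given vertices, and so does any basis chosen among them. Such a basis has at least $s+1$ elements, so $s$ frequent patterns are linearly independent modulo the constant vector.

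Condition on the bits of all other patterns. The event then confines $s$ independent binomial counts to a box of side $O(rN^{-\sigma})$. Its probability is $O((N^{-\sigma}\log N)^s)$. Take $s>21/\sigma$. ∎

**Proof of Theorem 1.** Assume $\delta<1$. Fix $u,v$, and put $a=A_u-A_v$ and $D=D(u,v)$. Equal two-round colors imply the event
$$\mathcal B:\qquad\sum_w\xi_wa_w\varphi(d_w)=0\quad\text{for all }\varphi.$$
We show that $\Pr(\mathcal B)\le N^{-10}$ if $D$ has no cover as in the theorem. The theorem follows by a union bound over pairs and by conditioning on $\sum_w\xi_w=n$, which has probability at least $1/(N+1)$.

*Step 1: choosing a scale.* Choose $\gamma\le c_1\delta/10^4$ with $1/\gamma$ an integer, and put $L=N^\gamma$. Let $\operatorname{unc}(q,r)$ be the least number of vertices of $D$ left uncovered by $q$ balls of $\varrho$-radius $r$. Put
$$\ell_i=N^{1+\gamma-i\gamma},\qquad m_i=N^{\delta/10^4+2i\gamma^2},$$
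and stop at the first $i=i_1$ with $\ell_i\le N^{\delta/3}$. All the $m_i$ are at most $N^{\delta/5000}$.

We define constants $k_i$ recursively, starting with $k_0=1$. Given $k_i$, let $J\ge J_0$ be large in terms of $k_i$ and $\gamma$, as required in Step 4. Put $q_0=1$ and $q_{j+1}=g(q_j+J,\gamma^3/2)$, and set $k_{i+1}=q_{1/\gamma^2}$. The constant in the theorem is $k=k_{i_1}$.

We have $\operatorname{unc}(k_0,\ell_0)=0$, while $\operatorname{unc}(k_{i_1},\ell_{i_1})>m_{i_1}$ by assumption. So some $i<i_1$ satisfies
$$\operatorname{unc}(k_i,\ell_i)\le m_i,\qquad\operatorname{unc}(k_{i+1},\ell_{i+1})>m_{i+1}.$$
Write $\ell=\ell_i>N^{\delta/3}$. Fix $k_i$ *coarse* balls of radius $\ell$ that cover all but at most $m_i$ vertices of $D$.

For $0\le j\le1/\gamma^2$, put $r_j=\ell N^{-2\gamma+j\gamma^3}$. The numbers $\operatorname{unc}(q_j,r_j)$ are nonincreasing and lie in $(m_{i+1},N]$. Hence some $j$ has
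$$\operatorname{unc}(q_{j+1},r_{j+1})\ge N^{-\gamma^2}\operatorname{unc}(q_j,r_j).$$
Fix $q_j$ *fine* balls of radius $r_j$ attaining $\operatorname{unc}(q_j,r_j)$. Let $D'$ be the part of $D$ they leave uncovered. All these choices are deterministic.

*Step 2: reduction to bounded degree.* If $|D'|\le\ell^2$, take $U=D'$, $R=A|_{U\times U}$ and $\Delta=|U|$.

Otherwise, let $U$ be the part of $D'$ inside the coarse balls, so $|U|\ge\ell^2/2$. Assign each vertex of $U$ to a coarse ball containing it. Partition $U$ by the assigned center and by adjacency to all coarse centers. There are at most $k_i2^{k_i}$ parts.

For parts $X,Y$ there are $\alpha,\beta\in\{0,1\}$ such that each row of the block $X\times Y$ differs from $\alpha$ in at most $\ell^2$ places, and each column differs from $\beta$ in at most $\ell^2$ places. If $\alpha=\beta$, subtract this constant from the block. If not, then $|X||Y|\le\ell^2(|X|+|Y|)$, so the smaller part, say $X$, has size at most $2\ell^2$. In that case subtract $\alpha$ from the block and from its transpose.

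Setting the diagonal to zero leaves a symmetric matrix $R$ with at most $\Delta=\min(|U|,k_i2^{k_i+1}\ell^2)$ nonzero entries per row.

In both cases,
$$L\le\Delta^{c_1},\qquad\Delta=O(\ell^2),\qquad|D'\setminus U|\le\Delta^{1/1000}.$$
There is also a vector $o$ such that $d'=o+R\,\xi|_U$ equals $d$ at the present vertices of $U$ and is within $1$ of $d$ at the absent ones. The vector $o$ is determined by the bits outside $U$ and the number of present vertices in each part.

*Step 3: finding windows.* As long as fewer than $\operatorname{unc}(q_{j+1},r_{j+1})$ vertices have been removed from $D$, the rest contains $q_{j+1}$ vertices at pairwise distance above $r_{j+1}$. We can thus fix at least $|D'|N^{-\gamma^2}/q_{j+1}$ disjoint tuples of this kind.

Put $\lambda=r_jN^{\gamma^3/2}$. By Lemma 11, except with probability $N^{-18}$, (8) holds and no tuple has its values $d_w$ covered by $q_j+J$ intervals of length $\lambda$. Assume this. Since $|D'|>m_iN^{2\gamma^2}$, any $q_j+J$ such intervals miss at least $|D'|/L$ vertices of $D$ that lie in coarse balls.

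Start with the $q_j$ intervals of length $\lambda$ centered at the values of $d$ at the fine centers. All values on $D\setminus D'$ lie within $r_j\log N=o(\lambda)$ of these midpoints. So the missed vertices above belong to $U$.

Their values $d'_w$ lie within $\ell\log N+1$ of the values at the coarse centers, hence in $O(L^3\log N)$ cells of the grid of mesh $\ell L^{-3}$. One cell contains at least $|U|L^{-5}$ of them. Add the interval of length $\lambda$ concentric with that cell, and repeat until $J$ cells are found.

Double each cell $\lfloor\frac12\log_2L\rfloor$ times. The fraction of the values $d'_w$ that it contains grows by a factor of at most $L^5$ in total, so one step has ratio at most $2^{11}$. Let $I_k$ be the interval before that step.

The intervals $I_k$ satisfy condition 1 of Proposition 6 and have length at least $\sqrt\Delta/L^4$. Their doubles have length $o(\lambda)$, so they are disjoint and contain no value $d_w$ with $w\in D\setminus D'$. Consequently, $\mathcal B$ implies condition 2.

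*Step 4: union bound.* Condition on the bits outside $U$. There are at most $(N+1)^{k_i2^{k_i}+k_i}$ possibilities for the part counts and the values of $d$ at the coarse centers. Given these, each window has at most $L^4$ possibilities. By Proposition 6,
$$\Pr(\mathcal B)\le N^{-18}+(N+1)^{k_i2^{k_i}+k_i}L^{4J}\cdot N^3L^{-10J}.$$
This is at most $N^{-10}$ once $J$ is large in terms of $k_i$ and $\gamma$. ∎

### C.2 From color classes to edit distance

For a graph $G$, let $[u]$ be the two-round color class of $u$. Put
$$\operatorname{spr}(G)=\sum_u\frac1{|[u]|}\sum_{v\in[u]}\operatorname{ham}_G(u,v).$$

**Lemma 12.** *Every graph satisfies $\operatorname{amb}_3(G)\le2\operatorname{spr}(G)$.*

*Proof.* The invariant $T_3$ determines the sizes of the two-round classes and the density $p$ of each block $X\times Y$ of the adjacency matrix. Under a class-preserving bijection, two $T_3$-equivalent graphs differ on at most a fraction $2\min(p,1-p)$ of the block.

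For independent uniform $x,x'\in X$ and $y,y'\in Y$, the adjacency matrix of $G$ satisfies
$$\min(p,1-p)\le2p(1-p)\le\Pr(A_{xy}\ne A_{x'y})+\Pr(A_{x'y}\ne A_{x'y'}).$$
Summing over blocks gives at most $4\operatorname{spr}(G)$ differing entries. Each edit accounts for two of them. ∎

**Proof of Corollary 2.** Sample $2n$ vertices first, and then $n$ of those. By Chernoff's bound, w.o.p. all $\operatorname{ham}$-distances in the intermediate graph are at least $n^\delta$. Apply Theorem 1 to that graph with $\delta/2$. Its twin sets are singletons, so equally colored vertices have $|D(u,v)|\le k+(2n)^{\delta/2}<n^\delta$. This forces $u=v$. Lemma 12 then gives $\operatorname{amb}_3=0$. ∎

**Proof of Theorem 3, part 1.** Sampling in two stages, we may assume that the host is fixed and $N=2n$. Let $\delta<1/10$, put $r=N^\delta$, and take $k$ from Theorem 1. Distances and balls $\operatorname{Ball}(z,r)$ now refer to $\operatorname{ham}$ in the host.

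*A collision bound.* If $h=\operatorname{ham}(z,z')\ge1$, then
$$\Pr(|d_z-d_{z'}|\le4r)=O(r/\sqrt h).\tag{9}$$
If $A_z-A_{z'}$ takes one nonzero value on at least $7N/8$ coordinates, then $|d_z-d_{z'}|\ge N/4$ and the event is empty. Otherwise there are at least $h/16$ disjoint pairs of coordinates on which it takes different values.

By Chebyshev's inequality, except with probability $O(1/h)$, the set $S$ contains exactly one element of $\Omega(h)$ of these pairs. Conditionally, the choices within those pairs are independent. The Erdős–Littlewood–Offord inequality [9] says that a sum of $h$ random signs, with coefficients bounded away from zero, lies in a given unit interval with probability $O(h^{-1/2})$. This proves (9).

*Setup.* Let $\mathcal Q(u,v,z)$ be the set of $w\in\operatorname{Ball}(z,r)$ with $A_{uw}=A_{uz}$ and $A_{vw}=A_{vz}$. Except with probability $2n^{-6}$, the conclusion of Theorem 1 holds and $S$ contains a quarter of every such set of size at least $\sqrt N$. We work on this event.

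Pairs with $\operatorname{ham}(u,v)<N^{2/3}$ contribute at most $N^{5/3}$ to $\operatorname{spr}(G)$. Divide the remaining pairs into $O(\log N)$ ranges $\rho\le\operatorname{ham}(u,v)<2\rho$, and fix one range. Put $s_1=\rho/(4k)$ and $s_2=s_1/(16k)$.

For $i=1,2$, let $Z_i$ be a maximal set of vertices that have $|\operatorname{Ball}(z,r)|\ge s_i$ and pairwise distances above $2r$. These balls are disjoint, so $|Z_i|=O(N/\rho)$.

Call $u$ *exceptional* if, for some $i$ and some $z\in Z_i$, at least $s_i/4$ vertices $w\in\operatorname{Ball}(z,3r)$ have $A_{uw}\ne A_{uz}$. Each $z$ has at most $3rN$ such pairs $(u,w)$. Hence $O(rN^2/\rho^2)$ vertices are exceptional. Maximality of $Z_i$ gives the following.

$(*)$ Let $u,v$ be non-exceptional, and let $P$ be an $r$-twin set of size at least $s_i$ on which $(A_{uw},A_{vw})$ is constant. Then some $z\in Z_i$ has $P\subseteq\operatorname{Ball}(z,3r)$ and has the same adjacency to $u$ and $v$ as $P$.

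Next, split $[N]$ recursively by adjacency to a vertex of $Z_1$, until no such split is nontrivial. At each split, add the splitting vertex to a list $Z(u)$ for every $u$ in the smaller part, breaking ties arbitrarily. Then $|Z(u)|\le\log_2N$. If $u$ and $v$ differ on $Z_1$, they differ at some element of $Z(u)\cup Z(v)$.

Call $u$ *marked* if there are $z\in Z(u)$ and $z'\in Z_2$ with $A_{uz}\ne A_{uz'}$ and $|d_z-d_{z'}|\le4r$.

*Every equally colored pair in the range contains an exceptional or marked vertex.* Suppose neither $u$ nor $v$ is exceptional. By Theorem 1, one of $\mathcal N(u)\setminus\mathcal N(v)$ and $\mathcal N(v)\setminus\mathcal N(u)$ contains an $r$-twin set of size at least $s_1$. By $(*)$, $u$ and $v$ differ on $Z_1$. After exchanging their names if necessary, they differ at some $z\in Z(u)$.

The set $\mathcal Q(u,v,z)$ has at least $s_1/2$ elements, of which at least $s_1/8$ are present. Equal colors give a bijection preserving $d$ between the present parts of $\mathcal N(u)\setminus\mathcal N(v)$ and $\mathcal N(v)\setminus\mathcal N(u)$. At least $(s_1/8-r)/k\ge s_2$ partners of elements of $\mathcal Q(u,v,z)$ lie in a single twin set of the cover.

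By $(*)$, some $z'\in Z_2$ has $A_{uz'}\ne A_{uz}$ and $|d_z-d_{z'}|\le r+3r$. Thus $u$ is marked.

*Counting.* Let $n_z=|\{u:z\in Z(u)\}|$. A pair $(z,z')$ at distance $h$ marks at most $\min(n_z,h)\le\sqrt{n_zh}$ vertices. By (9) and Cauchy–Schwarz, the expected number of marked vertices is at most
$$O(r)\,|Z_2|\sum_{z\in Z_1}\sqrt{n_z}\le O(r)\,|Z_2|\sqrt{|Z_1|N\log N}=O\big(rN^2\rho^{-3/2}\sqrt{\log N}\big).$$
The weights $1/|[u]|$ in $\operatorname{spr}$ are symmetric and sum to one in each row. The range therefore contributes at most $4\rho$ per exceptional or marked vertex. In expectation this is
$$O\big(rN^2/\rho+rN^2\rho^{-1/2}\sqrt{\log N}\big)=O\big(N^{5/3+\delta}\sqrt{\log N}\big).$$
Sum over the ranges, apply Lemma 12 and adjust $\delta$. ∎

**Proof of part 2.** Let $W$ consist of $q=\lceil9n^{1/3}\rceil$ disjoint cliques of equal measure, and put $s=n/q$. By Chebyshev's inequality, in expectation at least $3q/4$ sampled cliques have size within $2\sqrt s$ of $s$. There are at most $4\sqrt s+1\le q/4$ such sizes. So in expectation these cliques form at least $q/4$ disjoint pairs of equal size.

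Replace each pair of $j$-cliques by $K_{j,j}$ minus a perfect matching. Both graphs are $(j-1)$-regular on $2j$ vertices, so $T_\infty$ is unchanged. The least number of deletions that make the graph bipartite falls by $\Omega(s^2)$ per pair, and a single edit changes this number by at most one. The expected edit distance is therefore $\Omega(qs^2)=\Omega(n^{5/3})$. ∎

**Proof of part 3.** With probability $1-o(1)$, all degrees lie within $\sqrt n\log n$ of $n/2$. Such graphs take at most $(n+1)^{n(2\sqrt n\log n+1)}=2^{o(n^2)}$ values of $T_2$. A class containing a graph with $\operatorname{amb}_2<n^2/10$ has at most $n!\,2^{h_2(0.21)\binom n2}$ labeled members. Since $h_2(0.21)<1$, these classes have total probability $o(1)$. ∎

### C.3 Generalization

**Proof of Corollary 4.** Every $f\in\mathcal F$ satisfies $|f(G)-f^\flat(G)|\le\lambda\operatorname{amb}_3(G)/n^2$. Insert this into the definitions of $L$ and $\mathcal R_m$, and apply Theorem 3. ∎

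**Proof of Theorem 5.** Write $e=\operatorname{Ent}(W)$ and $b=\binom n2$.

*Below the threshold.* The quantity $-\log_2\Pr(G\mid x_1,\dots,x_n)$ is a sum of $b$ terms with mean $e$ and bounded variance. Terms of disjoint vertex pairs are independent, so the sum is $(e+o(1))b$ in probability. Consequently, every set of at most $2^{(e-\alpha/2)b}$ labeled graphs has probability $o(1)$, uniformly over such sets.

By Theorem 3 and Markov's inequality, $\operatorname{amb}_3(G_1)\le n^{7/4}$ with probability $1-o(1)$. The $T$-class of $G_1$ then has at most $n!\,(n^2+1)^{n^{7/4}}=2^{o(n^2)}$ labeled members. Call classes within this size bound small.

The small classes among those of $G_2,\dots,G_m$ contain at most $2^{(e-\alpha/2)b}$ graphs in total. Thus $G_1$ is the only training graph in its class with probability $1-o(1)$.

If $C_1,C_2,\dots$ are the index sets of the classes in the training set, the supremum in $\mathcal R_m(\mathcal F_T)$ equals $\frac1m\sum_j|\sum_{i\in C_j}\sigma_i|$. This is at least the fraction of singleton classes, so $\mathcal R_m(\mathcal F_T)\to1$.

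*Above the threshold.* Average $W$ over a fine partition and move the values slightly toward $\frac12$. This gives a step graphon $W'$ with values in $(0,1)$ and
$$-\iint\big(W\log_2W'+(1-W)\log_2(1-W')\big)\le e+\alpha/4.$$
The same variance bound shows that, with probability $1-o(1)$, the graph $G$ has likelihood at least $2^{-(e+\alpha/3)b}$ under $W'$ for some assignment of its vertices to the steps. There are $2^{O(n)}$ assignments. Hence some set $\mathcal A$ of at most $2^{(e+\alpha/2)b}$ labeled graphs has probability $1-o(1)$.

Grouping equal graphs and applying Cauchy–Schwarz, as in [5], gives
$$\mathcal R_m(\mathcal F_T)\le\sqrt{|\mathcal A|/m}+\Pr(G\notin\mathcal A)\to0.\qquad∎$$
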